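# Effects Identified by Small Conditioning Sets Can Be Estimated from Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an estimator, called regenerate-and-balance (RAB), for causal effects that are read from an interrupted run of causal discovery. Latent confounders and selection bias are allowed, and no sparsity or parametric assumption is made. Suppose that $n$ variables with at most $q$ values each have been tested for independence given at most $r$ others. The resulting graph may identify an effect through adjustment for $\Theta(n)$ covariates. In general, such an adjustment takes exponentially many samples. We prove that here, under overlap, $O(n\,q^{r^2+2r}\log(nq))$ samples suffice for any fixed accuracy, provided that the treatment has no bidirected edge to a possible ancestor of the outcome. The reason is that the tests which identify the effect also force the outcome to be generated by a random circuit of small fan-in. We show that $\Omega(nq^{r-1}/r)$ samples are necessary, so for fixed $q$ and $r$ the bound is optimal up to a logarithm. The result holds even though all marginals on fewer than $n/3$ variables can fail to determine the effect.

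## 1 Introduction

Causal graphs are usually learned in order to answer questions about interventions. When latent confounders and selection bias may be present, conditional independence (CI) tests determine a partial ancestral graph (PAG) (Richardson and Spirtes, 2002; Zhang, 2008b). Identification algorithms then express an effect, when this is possible, in terms of the observed distribution (Jaber et al., 2019; Chen and Mooij, 2026).

Tests with large conditioning sets have little power. Anytime algorithms therefore perform small tests first and may be interrupted at any order $r$ (Spirtes, 2001). Rohekar et al. (2021) built their iterative causal discovery (ICD) algorithm on this principle, and motivated it by identification from PAGs. However, an interrupted PAG can be dense, and its identification formulas can condition on a constant fraction of all variables. The large conditioning sets that were avoided in discovery then return in estimation, where they are known to require exponentially many samples in general (Robins and Ritov, 1997).

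In this paper, we show that they do not carry this cost. We first verify that identification from an interrupted PAG is sound and complete. Our main result, Proposition 1, concerns a treatment that has no bidirected edge to a possible ancestor of the outcome. Either the tests of order at most $r$ do not identify its effect, or the effect can be estimated from a number of samples that is nearly linear in $n$. The exponent of the alphabet size depends only on $r$. Degrees, latent variables and the size of the adjustment set are unrestricted.

## 2 Related Work

Spirtes (2001) proved that FCI remains sound when conditioning sets are bounded. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) studied what bounded tests reveal under causal sufficiency. Lemma 1 uses a device from this literature, namely filling in the pairs that no small set separates. We claim no novelty for the device, but we need a version that preserves the whole causal model.

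Visible edges and adjustment in PAGs are due to Zhang (2008a), Maathuis and Colombo (2015) and Perković et al. (2018). The closest link between test order and estimation that we know is the rule of Entner et al. (2013). When all covariates precede the treatment, it turns a small separating set into a small adjustment set. With observed mediators, no small adjustment set need exist (Section 3.3).

Without structure, adjustment needs a sample size that grows almost linearly with the number of covariate configurations (Zeng et al., 2024). Bhattacharyya et al. (2020) obtain polynomial bounds for a known graph whose in-degrees and confounded components are all bounded. Our bound needs neither restriction, and only an equivalence class is known.

Our proofs borrow several ideas:

- Random response functions (Balke and Pearl, 1994).
- Uncrossing of separators, as used for lean tree decompositions (Cygan et al., 2021).
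- Boosting against a class of tests (Trevisan et al., 2009; Hébert-Johnson et al., 2018), which Kim et al. (2022) related to propensity weighting.
- Hiding a parity behind latent variables (see Mossel and Roch, 2006).

We obtain the interrupted PAG by testing *all* sets of size at most $r$, because the pruned search of ICD can miss one. For $i=1,2,3$, let $Z_i$ have four children, two of them parents of $A$ and two of them parents of $B$. The only separator of $A,B$ with at most three nodes is $\{Z_1,Z_2,Z_3\}$. Yet two nodes separate each $Z_i$ from $A$, and two separate it from $B$. So no $Z_i$ is adjacent to $A$ or $B$ after order two, contrary to Lemma 1 of Rohekar et al. (2021). We do not use that lemma.

## 3 Anytime Estimation of Causal Effects

We begin with definitions, then give the estimator and an example. Correctness, efficiency and stability follow. Complete proofs are in the supplementary material.

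### 3.1 Preliminaries

Let $\mathcal D$ be a DAG with observed, latent and selection nodes $\mathbf O,\mathbf L,\mathbf S$, and let $n=|\mathbf O|$. In a *model* on $\mathcal D$, each node is a function of its parents and an independent noise. Observed variables take at most $q$ values, where $q\ge2$. The other variables take finitely many values, with no bound. All probabilities are conditional on a selected value of $\mathbf S$. As usual in identification theory, a model need not be faithful.

A set $\mathbf Z\subseteq\mathbf O$ *separates* $A$ and $B$ if $\mathbf Z\cup\mathbf S$ d-separates them. Write $\mathrm{An}^+(\mathbf V)$ for the ancestors of $\mathbf V\cup\mathbf S$, including these nodes. Write $\mathrm{Mor}(\mathbf V)$ for the moral graph of $\mathrm{An}^+(\mathbf V)$ with $\mathbf S$ deleted. We use three published facts.

**(F1)** (Lauritzen et al., 1990.) A set $\mathbf Z$ separates sets $\mathbf A$ and $\mathbf B$ if and only if it disconnects them in $\mathrm{Mor}(\mathbf A\cup\mathbf B\cup\mathbf Z)$. This has two consequences.

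- An inclusion-minimal separator of $A,B$ lies in $\mathrm{An}^+(A,B)$.
- Suppose no set of size at most $r$ separates $A,B$, and let $|\mathbf Z|\le r$. Then $\mathrm{Mor}(A,B)$ has a path from $A$ to $B$ whose interior avoids $\mathbf Z$. If $B\notin\mathrm{An}^+(A)$, then $B$ has no child in that graph, so the path reaches $B$ from a parent.

**(F2)** (Richardson and Spirtes, 2002.) The maximal ancestral graph (MAG) of $\mathcal D$ joins the pairs that no set separates. The mark at $A$ on an edge between $A$ and $B$ is a tail if $A\in\mathrm{An}^+(B)$, and an arrowhead otherwise. No node has both an arrowhead and an undirected edge. Markov equivalent MAGs have the same adjacencies and unshielded colliders. Every MAG is the MAG of its *canonical DAG*, which replaces each bidirected edge by a latent parent and each undirected edge by a selection child.

**(F3)** (Zhang, 2008b.) The adjacencies and one separator per missing edge determine the Markov equivalence class, and the FCI orientation rules compute its PAG. The $\circ\!-\!\circ$ edges of a PAG form a chordal graph. A MAG of the class is obtained by turning $\circ\!\!\to$ and $-\!\circ$ edges into $\to$, and orienting the $\circ\!-\!\circ$ edges acyclically without unshielded colliders.

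**Definition 1** ($r$-$\mathbf O$-equivalence; Spirtes, 2001). Two DAGs are *$r$-$\mathbf O$-equivalent* if they have the same separations between observed nodes by sets of size at most $r$.

**Definition 2** (Closed DAG). A DAG is *$r$-closed* if every separable pair of observed nodes has a separator of size at most $r$.

By Lemma 1, every $r$-$\mathbf O$-equivalence class contains $r$-closed DAGs, and they share one PAG $\mathcal G$. This is the *$r$-representing PAG*. It is computed by performing all tests of order at most $r$ and applying the orientation rules. A model is *compatible* with $\mathcal G$ if its DAG lies in the $r$-$\mathbf O$-equivalence class. An effect is *identifiable at order $r$* if compatible models with the same positive observed distribution always agree on it.

### 3.2 The Regenerate-and-Balance Algorithm

Fix $r\ge1$, a treatment $X$ with value $x$, and an outcome set $\mathbf Y\not\ni X$ of any size. For a given function $h$ with values in $[0,1]$, the target is
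$$\tau=\mathbb E[h(\mathbf Y)\mid do(x)].$$
Let $\mathbf N$ be the set of nodes $A$ with $A\to X$ or $A\,\circ\!\!\to X$ in $\mathcal G$. We make three assumptions.

- **(A1)** No bidirected edge of $\mathcal G$ joins $X$ to a node that is an ancestor of $\mathbf Y$ in some MAG of the class.
- **(A2)** $|\mathbf N|\ge r$.
- **(A3)** Overlap: $P(x\mid\mathbf N)\ge\eta>0$ almost surely.

We will show that an identifiable effect equals
$$\tau=\mathbb E\big[\,\mathbb E[h(\mathbf Y)\mid X=x,\mathbf N]\,\big].\tag{1}$$
Assumption (A2) selects the difficult case. For smaller $\mathbf N$, the right side of (1) can be estimated by counting.

Let $\mathcal M^*$ be the MAG of (F3) in which every $\circ\!-\!\circ$ edge at $X$ points away from $X$. A chordal graph has such an orientation. Since $X$ has an arrowhead, it lies on no undirected edge in any MAG of the class, and so $\mathcal G$ has no edge $A-\!\circ\,X$. Hence the parents of $X$ in $\mathcal M^*$ are exactly $\mathbf N$.

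Let $\mathcal D^*$ be the canonical DAG of $\mathcal M^*$. Computing ancestors and descendants in $\mathcal D^*$, put
$$\mathbf K=\{X\}\cup\mathbf N,\qquad \mathbf U=\mathbf O\cap\mathrm{An}^+(\{X\}\cup\mathbf Y),\qquad \mathbf C=\mathbf U\setminus\mathrm{De}(X),$$
where $\mathrm{De}(X)$ includes $X$. By (A1), no bidirected edge of $\mathcal M^*$ joins $X$ to $\mathbf U$. The identification criterion is the following form of visibility.

- **(V)** Every child of $X$ in $\mathcal M^*$ that lies in $\mathbf U$ is nonadjacent to some node of $\mathbf N$.

**Definition 3** (Program). Let $k=r^2+2r$. A *program* $\Gamma$ consists of a base $\mathbf B\subseteq\mathbf C$ and a lookup table for each node of $\mathbf U\setminus(\mathbf B\cup\{X\})$. Each table reads at most $k$ nodes of $\mathbf U\setminus\{X\}$, and the reading relation is acyclic. Given a value $c$ of $\mathbf C$, the program keeps the coordinates in $\mathbf B$ and computes all other nodes. The resulting values of $\mathbf C$ and $\mathbf Y$ are denoted $\Gamma_{\mathbf C}(c)$ and $\Gamma_{\mathbf Y}(c)$.

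The set $\mathcal P$ of programs has at most $(1+(n+1)^kq^{q^k})^n$ elements. Thus $\log|\mathcal P|=O(nq^k\log(nq))$.

Let $T=\mathbb 1\{X=x\}$. Write $\hat{\mathbb E}$ for the sample average, $\hat L(f)=\hat{\mathbb E}(T-f(\mathbf C))^2$, and $\mathrm{clip}$ for truncation to $[\eta,1]$.

> **Algorithm 1: Regenerate-and-balance (RAB)**
>
> **Input:** samples, $\mathcal G$, the query, $\eta$, and an accuracy $\varepsilon\in(0,1)$.
>
> 1. If (V) fails, **return** "not identifiable".
> 2. Set $\delta\leftarrow(\varepsilon\eta^2/6)^2$, $\alpha\leftarrow\eta\sqrt\delta$ and $f\leftarrow1$.
> 3. For each program $\Gamma$, form the candidates
>    - $\frac12(f+f\circ\Gamma_{\mathbf C})$ (*regenerate*),
>    - $\mathrm{clip}\big(f\pm\alpha\,(h\circ\Gamma_{\mathbf Y})/f\big)$ (*balance*).
> 4. If some candidate $f'$ has $\hat L(f')<\hat L(f)-\delta$, set $f\leftarrow f'$ and go to line 3.
> 5. **Return** $\hat\tau=\hat{\mathbb E}[T\,h(\mathbf Y)/f(\mathbf C)]$.

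The propensity score may be an arbitrary function of $\mathbf N$, and the final $f$ need not be close to it. Balancing makes the error of $f$ nearly orthogonal to the outcomes that programs can produce. Regeneration makes $f$ nearly ignore the covariates that the true program generates. The algorithm does not need to know which covariates these are.

### 3.3 An Example

Let $r,\ell\ge2$. Take $\ell$ groups $\mathbf C_1,\dots,\mathbf C_\ell$ of $r-1$ root nodes each, all of them parents of $X$. Mediator $M_i$ has parents $X$, $\mathbf C_i$, and a latent $L$ that is common to all mediators. Put $G_1=M_1$. For $i\ge2$, let $G_i$ have parents $G_{i-1}$ and $M_i$. The outcome is $Y=G_\ell$, and $n=\ell(r+1)$.

This DAG is $r$-closed:

- Two roots are separated by the empty set.
- $M_i$ is separated from the roots of other groups by $\{X\}\cup\mathbf C_i$.
- For $i\ge2$, the two parents of $G_i$ separate it from its other non-descendants.

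The roots form unshielded colliders at $X$, so $\mathbf N$ is the set of all roots. Conditions (A1), (A2) and (V) hold.

A back-door path $X\leftarrow A\to M_i\to\cdots\to Y$ can be blocked only at the root $A$ or at a node on a causal path. Hence every valid adjustment set contains every root. For $q=r=2$, formula (1) has $2^{n/3}$ strata, whereas RAB needs $O(n\log n)$ samples at fixed accuracy and overlap.

### 3.4 Correctness

**Lemma 1.** *Every DAG is a subgraph of an $r$-closed DAG that is $r$-$\mathbf O$-equivalent to it and may have additional latent and selection nodes. Two $r$-closed, $r$-$\mathbf O$-equivalent DAGs have the same PAG.*

A model on the smaller DAG is also a model on the larger one: ignore the new edges and make the new nodes constant. Conversely, every DAG with PAG $\mathcal G$ belongs to the $r$-$\mathbf O$-equivalence class. This gives the following.

**Corollary 1** (Anytime identification). *The models compatible with $\mathcal G$ yield the same pairs of observed and interventional distributions as the models on DAGs whose PAG is $\mathcal G$. Hence any identification method that is sound and complete for PAGs is sound and complete at order $r$.*

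The next lemma turns separators of pairs into separators from the entire adjustment set.

**Lemma 2.** *Assume (A1), (A2) and (V). For each $V\in\mathbf U\setminus\mathbf K$ there is a set $\mathbf Z_V\subseteq\mathbf U\setminus\{V\}$ of size at most $r$, contained in $\mathbf C$ if $V\in\mathbf C$, such that the following hold in every DAG with PAG $\mathcal G$. Let $\mathbf A=\mathrm{An}^+(\mathbf K)$.*

*(a) $X$ has no child in $\mathbf A$, we have $\mathbf U\cap\mathbf A\subseteq\mathbf C\cup\{X\}$, and $\mathbf N$ separates $X$ from $\mathbf C\setminus\mathbf N$.*

*(b) $\mathbf Z_V\subseteq\mathrm{An}^+(\{V\}\cup\mathbf K)$. The component $\mathbf R_V$ of $V$ in $\mathrm{Mor}(\{V\}\cup\mathbf K)-\mathbf Z_V$ contains no node of $\mathbf K$ and no parent of $X$.*

A node $V$ may depend on its region $\mathbf R_V$ in an arbitrary way, and different regions overlap. We therefore cannot resample each region separately. The next lemma supplies one family of disjoint pieces that almost covers every region. For a set $R$ in an undirected graph, $\partial R$ denotes its neighbors outside $R$.

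**Lemma 3.** *Let $\Omega$ be a set of nodes of a finite undirected graph. There is a set $W\subseteq\Omega$ such that every connected component $P$ of $W$ has $|\partial P|\le r$, and every $R\subseteq\Omega$ with $|\partial R|\le r$ has $|R\setminus W|\le r$.*

Together, these lemmas give the structural statement on which the estimator rests.

**Lemma 4.** *Assume (A1), (A2) and (V). For every compatible model there are a set $\mathbf B$ with $\mathbf N\subseteq\mathbf B\subseteq\mathbf C$ and a random program $\Gamma$ with base $\mathbf B$, independent of the observed variables, such that:*

*(a) given $(X,\mathbf B)$, the value $\Gamma_{\mathbf C}(\mathbf C)$ has the same law as $\mathbf C$;*

*(b) given $X=x$ and $\mathbf B$, the value $\Gamma_{\mathbf Y}(\mathbf C)$ has the same law as $\mathbf Y$;*

*(c) unconditionally, $\Gamma_{\mathbf Y}(\mathbf C)$ has law $P(\mathbf Y\mid do(x))$.*

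The distribution of $\Gamma$ may be too complex to learn. This does no harm, because balancing against every program also balances against every mixture of programs.

**Proposition 1** (Correctness and completeness of RAB). *Let $\mathcal G$ be an $r$-representing PAG satisfying (A1) and (A2).*

*(i) If (V) fails, then $P(\mathbf Y\mid do(x))$ is not identifiable at order $r$.*

*(ii) If (V) holds, then (1) is valid in every compatible model satisfying (A3). In every such model, Algorithm 1 returns $\hat\tau$ with $|\hat\tau-\tau|\le\varepsilon$, with probability at least $1-\beta$, from*
$$m=O\!\left(\frac{n\,q^{r^2+2r}\log(nq)+\log(1/\beta)}{\varepsilon^6\,\eta^{12}}\right)$$
*independent samples. The implied constant is absolute.*

### 3.5 Efficiency Analysis

The example of Section 3.3 shows which features of Proposition 1 are unavoidable. *Learning parity with noise* (LPN) at bias $\theta\in(0,1)$ is the task of distinguishing uniform samples from samples $(c,\langle s,c\rangle\oplus e)$. Here $s\in\{0,1\}^\ell$ is a uniform secret, $c$ is uniform, and $P(e=0)=(1+\theta)/2$. LPN is widely assumed to have no polynomial-time algorithm (Blum et al., 1993).

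**Proposition 2.** *Consider models on the DAG of Section 3.3 with $\eta=1/4$, and let $\tau=P(Y=1\mid do(X=1))$.*

*(i) An estimator that has error at most $1/10$ with probability $9/10$ in all these models needs more than $nq^{r-1}/(100(r+1))$ samples.*

*(ii) For $q=r=2$, two of the models agree on all marginals of fewer than $n/3$ variables, and have $\tau=1/2$ and $\tau=3/4$ respectively.*

*(iii) For $q=r=2$, a polynomial-time estimator that has error at most $\theta^2/20$ with probability $9/10$ solves LPN at bias $\theta$ in polynomial time.*

By (i), the dependence on $n$ is optimal up to a logarithm, and the dependence on $r$ must be exponential. By (ii), Proposition 1 does not follow from any formula in low-dimensional marginals. By (iii), the exhaustive search in line 3 cannot in general be made polynomial unless LPN is easy.

### 3.6 Stability

The whole procedure needs faithfulness only up to order $r$. Define
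$$d(A,B\mid\mathbf Z)=\sum_{a,b,z}|P(a,b,z)-P(a,z)P(b\mid z)|.$$

**Corollary 2.** *Suppose that $d(A,B\mid\mathbf Z)\ge\lambda$ whenever $|\mathbf Z|\le r$ and $\mathbf Z$ does not separate $A$ and $B$. Then the PAG in Proposition 1 can itself be learned, with probability at least $1-\beta$, from $O((q^{r+2}+r\log n+\log(1/\beta))/\lambda^2)$ samples.*

*Proof.* By Hoeffding's inequality and a union bound over events, every empirical marginal on at most $r+2$ variables is within $\lambda/10$ of the truth in $\ell_1$. The function $d$ is $4$-Lipschitz in this norm. Thresholding at $\lambda/2$ therefore decides every test correctly. ∎

## 4 Conclusions

Under (A1), (A2) and overlap, an effect that is identified by small conditioning sets can be estimated from nearly linearly many samples, however large its adjustment set is. Interrupting discovery thus controls the sample size of the estimation that follows, in dense graphs and in the presence of latent confounders and selection bias.

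The guarantee is statistical: RAB takes exponential time, and we report no experiments. We have not optimized the dependence on $\varepsilon$ and $\eta$. Two questions remain open. The optimal exponent of $q$ lies between $r-1$ and $r^2+2r$. We also do not know whether a polynomial bound holds for identifiable effects that violate (A1).

## References

- Balke, A. and Pearl, J. (1994). Counterfactual probabilities: computational methods, bounds and applications. *UAI*.
- Bhattacharyya, A., Gayen, S., Kandasamy, S., Maran, A. and Vinodchandran, N. V. (2020). Learning and sampling of atomic interventions from observations. *ICML*.
- Blum, A., Furst, M., Kearns, M. and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.
- Chen, L. and Mooij, J. M. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
- Cygan, M., Komosa, P., Lokshtanov, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S. and Wahlström, M. (2021). Randomized contractions meet lean decompositions. *ACM Transactions on Algorithms*.
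- Entner, D., Hoyer, P. and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Jaber, A., Zhang, J. and Bareinboim, E. (2019). Causal identification under Markov equivalence: completeness results. *ICML*.
- Kim, M., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*.
- Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. arXiv:2301.09028.
- Lauritzen, S., Dawid, A. P., Larsen, B. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*.
- Maathuis, M. and Colombo, D. (2015). A generalized back-door criterion. *Annals of Statistics*.
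- Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*.
- Perković, E., Textor, J., Kalisch, M. and Maathuis, M. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*.
- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Rohekar, R. Y., Nisimov, S., Gurwicz, Y. and Novik, G. (2021). Iterative causal discovery in the possible presence of latent confounders and selection bias. *NeurIPS*. arXiv:2111.04095.
- Spirtes, P. (2001). An anytime algorithm for causal inference. *AISTATS*.
- Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
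- Wienöbst, M. and Liśkiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. *AAAI*.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. Preprint.
- Zhang, J. (2008a). Causal reasoning with ancestral graphs. *JMLR*.
- Zhang, J. (2008b). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*.

# Supplementary

## A Correctness and Completeness of RAB

### Proof of Lemma 1

Let $A,B$ be separable, but not by a set of size at most $r$. We enlarge the DAG so that they become inseparable. An enlargement creates no separation. We check that it destroys no separation by a set $\mathbf Z$ with $|\mathbf Z|\le r$.

Consider the moral graph of such a test, with $\mathbf Z$ deleted. In each case below, its nodes from the original DAG stay the same.

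*Case 1: $A$ and $B$ are both ancestors of $\mathbf S$.* Add a selection node with parents $A$ and $B$. The only new moral edge is $A-B$. If neither node lies in $\mathbf Z$, they were already connected, by (F1).

*Case 2: $A\in\mathrm{An}^+(B)$ and $B\notin\mathrm{An}^+(A)$, or conversely.* In the first situation add $A\to B$, which creates no cycle. New moral edges arise only if $B$ is in the ancestral set of the test. They join $A$ to $B$ and to the parents of $B$, and matter only if $A\notin\mathbf Z$. In that event (F1) connects $A$, avoiding $\mathbf Z$, to a parent of $B$. This parent is adjacent to $B$ and to all other parents of $B$. So no components merge.

*Case 3: $A\notin\mathrm{An}^+(B)$ and $B\notin\mathrm{An}^+(A)$.* Add a latent parent $L$ of $A$ and $B$. If only one of $A,B$ is in the ancestral set of the test, the neighbors of $L$ already form a clique. If both are, then (F1) connects a parent of $A$ to a parent of $B$ while avoiding $\mathbf Z$. Each neighbor of $L$ is equal or adjacent to one of these two parents. Again no components merge.

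The cases are exhaustive by acyclicity. Repeating the step produces an $r$-closed DAG.

Two $r$-closed, $r$-$\mathbf O$-equivalent DAGs have the same MAG adjacencies and a common separator for each missing edge. By (F3) they have the same PAG. ∎

### Proof of Lemma 2

All DAGs with PAG $\mathcal G$, including $\mathcal D^*$, have the same separations and are $r$-closed.

*Choice of $\mathbf Z_V$.* If $V$ is nonadjacent to $X$, put $A_V=X$. Otherwise $V$ is a child of $X$ in $\mathcal M^*$, and (V) provides a node $A_V\in\mathbf N$ that is nonadjacent to $V$. Let $\mathbf Z_V$ be an inclusion-minimal separator of $V$ and $A_V$ of size at most $r$.

By (F1), $\mathbf Z_V\subseteq\mathrm{An}^+(V,A_V)$ in every DAG with PAG $\mathcal G$. Applied to $\mathcal D^*$, this gives $\mathbf Z_V\subseteq\mathbf U$. If $V\in\mathbf C$, then $A_V=X$, and it gives $\mathbf Z_V\subseteq\mathbf C$.

In $\mathcal D^*$, the set $\mathbf K$ is a clique of $\mathrm{Mor}(V,A_V)$ that contains $A_V$. Hence $\mathbf Z_V$ separates $V$ from all of $\mathbf K\setminus\mathbf Z_V$. The same separation then holds in every DAG $\mathcal D$ with PAG $\mathcal G$. Fix such a $\mathcal D$.

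*(a)* The arrowheads at $X$ in $\mathcal G$ show that $X\notin\mathrm{An}^+(\mathbf N)$. So $X$ has no proper descendant in $\mathbf A$.

Let $V\in\mathbf U\setminus(\mathbf C\cup\{X\})$, and take a shortest directed path $X\to V_1\to\cdots\to V$ in $\mathcal M^*$. Then $V_1\in\mathbf U$. Prepend the edge $A_{V_1}\to X$. Every consecutive triple is unshielded: the first by the choice of $A_{V_1}$, and the others because a shielding edge would point forward and shorten the path.

These triples are therefore non-colliders in the MAG of $\mathcal D$, where the first edge has an arrowhead at $X$. A node with an arrowhead lies on no undirected edge. By induction along the path, all later edges point forward in that MAG. Thus $V$ is a proper descendant of $X$ in $\mathcal D$, and $V\notin\mathbf A$.

Finally, consider $\mathrm{Mor}(\{X\}\cup\mathbf C)$ in $\mathcal D^*$. There $X$ has no child. Its parents are $\mathbf N$ and latent nodes whose other child is absent from this graph, by (A1). So $\mathbf N$ separates $X$ from $\mathbf C\setminus\mathbf N$ in $\mathcal D^*$, and hence in $\mathcal D$.

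*(b)* The separation established above and (F1) give $\mathbf R_V\cap\mathbf K=\emptyset$. If $X\notin\mathbf Z_V$, it follows that $\mathbf R_V$ contains no parent of $X$.

If $X\in\mathbf Z_V$, then $A_V\in\mathbf N$, so no set separates $A_V$ from $X$. By (F1), a path avoiding $\mathbf Z_V$ joins $A_V$ to a parent $P$ of $X$. Hence $P\notin\mathbf R_V\cup\mathbf Z_V$. Every other parent of $X$ in the moral graph is adjacent to $P$, so none lies in $\mathbf R_V$. ∎

### Proof of Lemma 3

Call a subset of $\Omega$ *light* if each of its components has at most $r$ neighbors. Let $W$ be a light set of maximum size.

For sets $R,P$, write $R\ominus P=R\setminus(P\cup\partial P)$. No neighbor of $R\ominus P$ lies in $P$, so
$$\partial(R\ominus P)\subseteq(\partial R\setminus P)\cup(\partial P\cap R).\tag{2}$$

Let $R\subseteq\Omega$ have $|\partial R|\le r$, and let $P_1,\dots,P_t$ be the components of $W$ that meet $\partial R$. Every other component is contained in $R$ or is disjoint from $R\cup\partial R$.

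Put $R_0=R$. For $j=1,\dots,t$, let $a_j=|\partial P_j\cap R_{j-1}|$ and $b_j=|P_j\cap\partial R_{j-1}|$, and set
$$(R_j,P_j')=\begin{cases}(R_{j-1}\ominus P_j,\;P_j)&\text{if }a_j\le b_j,\\(R_{j-1},\;P_j\ominus R_{j-1})&\text{if }a_j>b_j.\end{cases}$$
By (2), neither boundary grows in size. The sets $R_j$ and $P_j'$ are disjoint and nonadjacent. Their union omits exactly $\min(a_j,b_j)$ nodes of $R_{j-1}\cup P_j$.

Also by (2), $\partial R_{j-1}\subseteq\partial R\cup\bigcup_{i<j}\partial P_i$. Each $\partial P_i$ is disjoint from $W$, so $b_j\le|P_j\cap\partial R|$. At most $r$ nodes are therefore omitted in total.

Let $W'$ be the union of $R_t$, the sets $P_j'$, and the components of $W$ that are disjoint from $R\cup\partial R$. These sets are pairwise disjoint and nonadjacent, and each has at most $r$ neighbors. Hence $W'$ is light, and
$$|W|\ge|W'|\ge|W\cup R|-r.\qquad∎$$

### Proof of Lemma 4

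By Corollary 1, we may assume that the DAG $\mathcal D$ of the model has PAG $\mathcal G$. Call the nodes of $\mathbf U$ *kept*, and the other nodes outside $\mathbf S$ *hidden*. Let $\mathcal H=\mathrm{Mor}(\mathbf K)$, whose node set is $\mathbf A\setminus\mathbf S$. Given the selection, the law of these nodes factorizes over the cliques of $\mathcal H$. The noises of nodes outside $\mathbf A$ are independent of them.

*Step 1: the base.* For $V\in\mathbf U\setminus\mathbf A$, put $\mathbf R_V^\circ=\mathbf R_V\cap\mathbf A$. All neighbors of this set in $\mathcal H$ lie in $\mathbf Z_V$. In particular, they are kept.

Form a graph $H$ on $\mathbf U\cap\mathbf A$ by joining two nodes when $\mathcal H$ connects them by a path whose interior is hidden. In $H$, each set $\mathbf R_V^\circ\cap\mathbf U$ has at most $r$ neighbors. Apply Lemma 3 to $H$ with $\Omega=\bigcup_V(\mathbf R_V^\circ\cap\mathbf U)$, and put
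$$\mathbf B=(\mathbf U\cap\mathbf A)\setminus(W\cup\{X\}).$$
Lemma 2 gives $\mathbf N\subseteq\mathbf B\subseteq\mathbf C$. Lemma 3 gives $|\mathbf R_V^\circ\cap\mathbf B|\le r$ for each $V$.

*Step 2: blocks.* A *block* is a component of $\mathcal H-(\mathbf B\cup\{X\})$ that meets some $\mathbf R_V^\circ$. Every node of $W$ lies in a block. If a block has kept nodes, they form a component of $W$ in $H$, with the same boundary as the block. Such a block has at most $r$ neighbors.

Every block is contained in $\bigcup_V\mathbf R_V^\circ$. Indeed, it is connected and meets this union, its kept nodes lie in $\Omega$, and the union has no hidden neighbor. By Lemma 2(b), no block contains a parent of $X$. By Lemma 2(a), the parents of $X$ are its only neighbors in $\mathcal H$. So the boundary of every block lies in $\mathbf B$.

*Step 3: a coupling.* Given $(X,\mathbf B)$, the blocks are independent, and the law of each depends only on its boundary. For each block and each value of its boundary, draw an independent configuration from this law. Use an arbitrary configuration if the value has probability zero. Let $\Xi$ consist of all these draws and the noises of the nodes outside $\mathbf A$. Take $\Xi$ independent of $(X,\mathbf B)$.

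The following procedure has the law of the model:

1. Draw $(X,\mathbf B)$.
2. Read each block from $\Xi$ at the realized boundary value.
3. Draw the remaining nodes of $\mathcal H$ from their conditional law.
4. Evaluate the structural equations outside $\mathbf A$.

Since $X$ has no child in $\mathbf A$ and $\mathbf S\subseteq\mathbf A$, replacing $X$ by $x$ in the last step gives the law under $do(x)$.

*Step 4: bounded fan-in.* Fix $\Xi$. A node of $W$ is then a function of at most $r$ nodes of $\mathbf B$.

Let $V\in\mathbf U\setminus\mathbf A$. Each node of $\mathbf R_V\setminus\mathbf A$ has all its parents in $\mathbf R_V\cup\mathbf Z_V\cup\mathbf S$. Substituting the structural equations makes $V$ a function of $\mathbf Z_V$ and $\mathbf R_V^\circ$. The function is the same with and without the intervention. The nodes of $\mathbf R_V^\circ$ are of three kinds.

- Nodes of $\mathbf B$. There are at most $r$.
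- Nodes of blocks contained in $\mathbf R_V^\circ$. The boundaries of these blocks lie in $(\mathbf R_V^\circ\cap\mathbf B)\cup\mathbf Z_V$.
- Nodes of blocks not contained in $\mathbf R_V^\circ$. Each such block is connected, so it contains a node of $\mathbf Z_V$. There are at most $r$ such blocks, and each has at most $r$ boundary nodes.

Hence $V$ is a function of at most $r+r+r^2=k$ nodes of $\mathbf Z_V\cup\mathbf B$. The nodes of $\mathbf Z_V\setminus\mathbf A$ are proper ancestors of $V$, so the reading relation is acyclic. A node of $\mathbf C$ reads only nodes of $\mathbf C$, so its value does not involve $X$.

Substituting $x$ for $X$ in these tables gives a program $\Gamma$ determined by $\Xi$. By Step 3, an independent copy of $\Gamma$ satisfies (a), (b) and (c). ∎

### Proof of Proposition 1(i)

Let $V\in\mathbf U$ be a child of $X$ in $\mathcal M^*$ that is adjacent to all of $\mathbf N$. Since $\mathcal M^*$ is ancestral, each node of $\mathbf N$ is a parent of $V$. Also, $V$ has a directed path to $\mathbf Y$.

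Suppose that $A\leftrightarrow X$. A separator of $A$ and $V$ must contain $X$. It must then contain each $P\in\mathbf N$, because of the path $A\leftrightarrow X\leftarrow P\to V$. By (A2) it has more than $r$ nodes. Since $\mathcal D^*$ is $r$-closed, $A$ and $V$ are adjacent. Their edge is bidirected, because $A\notin\mathbf U$ and $A$ is not a descendant of $X$.

Add to $\mathcal D^*$ a latent parent $L$ of $X$ and $V$. This changes no ancestral relation among the old nodes. An open path that uses $X\leftarrow L\to V$ can be rerouted in $\mathcal D^*$ as follows.

- If $X$ is an endpoint or a non-collider, use $X\to V$.
- If $X$ is a collider entered from $P\in\mathbf N$, use $P\to V$.
- If $X$ is a collider entered through the latent of $A\leftrightarrow X$, use the latent of $A\leftrightarrow V$.

The new DAG therefore has PAG $\mathcal G$.

Let $e$ be a bit with $P(e=1)=1/4$. In one model, $L$ is a fair bit, $X=L\oplus e$ and $V=L$. In another, $X$ is a fair bit and $V=X\oplus e$. In both, each later node on a fixed directed path from $V$ to $\mathbf Y$ copies its predecessor with independent error $1/4$. All other observed nodes are independent fair bits, and selection nodes are constant. The two models have the same positive observed distribution. Under $do(x)$, the endpoint of the path is fair in the first model and biased in the second. ∎

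### Proof of Proposition 1(ii)

Take $\mathbf B$ and $\Gamma$ from Lemma 4, and put $g=\mathbb E_\Gamma\,h(\Gamma_{\mathbf Y}(\mathbf C))$. This is a function of $\mathbf B$. By that lemma,
$$g=\mathbb E[h(\mathbf Y)\mid X=x,\mathbf B],\qquad\tau=\mathbb E\,g.$$
By Lemma 2(a), $\pi:=P(x\mid\mathbf C)=P(x\mid\mathbf B)=P(x\mid\mathbf N)$. Hence $\tau=\mathbb E[Th/\pi]$, which is (1).

*Concentration.* Algorithm 1 makes at most $1/\delta$ updates. Every function that it examines therefore belongs to a fixed family of size at most $(3|\mathcal P|)^{1/\delta+2}$. For $f$ in this family, the variables $(T-f)^2$ and $\eta Th/f$ lie in $[0,1]$. By Hoeffding's inequality, all their sample means are within $\delta$ of their expectations, except with probability at most
$$4(3|\mathcal P|)^{1/\delta+2}e^{-2m\delta^2}.$$
This is at most $\beta$ for the stated $m$. Assume that the good event occurs.

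Let $f$ be the final function, and write $L(f)=\mathbb E(T-f)^2$. Every candidate $f'$ formed from $f$ satisfies
$$L(f')\ge L(f)-3\delta.\tag{3}$$

*Regeneration.* Let $\bar f=\mathbb E[f\mid\mathbf B]$ and $v=\mathbb E(f-\bar f)^2$. By Lemma 4(a), given $(X,\mathbf B)$, the values $f(\mathbf C)$ and $f(\Gamma_{\mathbf C}(\mathbf C))$ are independent and identically distributed with mean $\bar f$. Thus
$$L(f)=L(\bar f)+v,\qquad \mathbb E_\Gamma\,L\big(\tfrac12(f+f\circ\Gamma_{\mathbf C})\big)=L(\bar f)+v/2.$$
By (3), $v\le6\delta$. We have $\mathbb E[T(h-g)/\bar f]=0$ and $f,\bar f\ge\eta$. Therefore
$$\big|\mathbb E[T(h-g)/f]\big|\le\mathbb E\,|1/f-1/\bar f|\le\sqrt{6\delta}/\eta^2.\tag{4}$$

*Balance.* Fix a program and let $u=(h\circ\Gamma_{\mathbf Y})/f$, so that $0\le u\le1/\eta$. Since $\pi\in[\eta,1]$, clipping does not increase $L$. Hence
$$L(\mathrm{clip}(f\pm\alpha u))\le L(f)\mp2\alpha\,\mathbb E[(T-f)u]+\alpha^2/\eta^2.$$
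With (3) and $\alpha=\eta\sqrt\delta$, this gives $|\mathbb E[(T-f)u]|\le2\sqrt\delta/\eta$. Averaging over $\Gamma$ gives
$$\big|\mathbb E[Tg/f]-\tau\big|\le2\sqrt\delta/\eta.\tag{5}$$

Combining (4), (5) and the sampling error,
$$|\hat\tau-\tau|\le\frac\delta\eta+\frac{\sqrt{6\delta}}{\eta^2}+\frac{2\sqrt\delta}{\eta}\le\frac{6\sqrt\delta}{\eta^2}=\varepsilon.\qquad∎$$

## B Proof of Proposition 2

In all models below, the roots are uniform and $G_i=G_{i-1}\oplus M_i$. The latent $L=(L_1,\dots,L_\ell)$ is uniform among bit strings of even parity. Let $Q=q^{r-1}$, and let $e$ be a bit with $P(e=1)=1/4$. For functions $s_i:[q]^{r-1}\to\{0,1\}$, put $\sigma=\bigoplus_i s_i(\mathbf C_i)$.

- In model $\mathsf A_s$, $X=\sigma\oplus e$ and $M_i=L_i\oplus s_i(\mathbf C_i)$. Then $Y=\sigma$ and $\tau=P(\sigma=1)$.
- In model $\mathsf B$, $X$ is fair, $M_1=L_1\oplus X\oplus e$, and $M_i=L_i$ for $i>1$. Then $Y=X\oplus e$ and $\tau=3/4$.

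In both models, given the roots, $X$ and $Y$, the mediators are uniform among strings of parity $Y$. So an observation from $\mathsf A_s$ with $\sigma$ replaced by an independent fair bit is an observation from $\mathsf B$.

**(i)** It suffices to treat $1\le m\le\ell Q/100$. Choose $s$ uniformly. In each observation, $\sigma$ is a linear form over $\mathbb F_2$ in the $\ell Q$ entries of $s$. If the $m$ forms are linearly independent, their values are independent fair bits.

Let $p_t$ be the probability that $t$ uniform draws from $Q$ values have only even multiplicities. A linear dependence occurs with probability at most $\sum_{t\ge1}\binom mt p_t^\ell$.

The number $p_t$ is the $t$-th moment of the mean of $Q$ independent uniform signs. It therefore vanishes for odd $t$ and is nonincreasing over even $t$. Pairing the draws gives $p_t\le(t/Q)^{t/2}$.

For even $t\le Q/4$, use $\binom mt\le(3m/t)^t$ to get
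$$\binom mt p_t^\ell\le\Big[\frac{3\ell}{100}\,4^{1-\ell/2}\Big]^t\le0.06^{\,t}.$$

For even $t>Q/4$ we have $p_t\le2^{-Q/8}$. If $Q\ge8$, this follows by comparison with $t_0=2\lfloor Q/8\rfloor$. Otherwise it follows from $p_t\le p_2\le1/2$. These terms sum to at most $2^{m-\ell Q/8}\le2^{-11}$, since $\ell Q\ge100$.

The total is less than $0.01$. So the sample under $\mathsf B$ and the sample under a random $\mathsf A_s$ are within $0.01$ in total variation.

Under $\mathsf B$, an accurate estimator exceeds $5/8$ with probability at least $0.9$. Complementing $s_1$ shows that at least half of the models $\mathsf A_s$ have $\tau\le1/2$. Under a random $\mathsf A_s$, the estimator therefore exceeds $5/8$ with probability at most $0.55$. This is a contradiction.

**(ii)** Let every $s_i$ be the identity. A set of fewer than $\ell=n/3$ variables omits a root, and $\sigma$ is fair given the other roots. So $\mathsf A_s$ and $\mathsf B$ agree on that set. Their effects are $1/2$ and $3/4$.

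**(iii)** Write bits as signs, and put $\rho=\theta/2$. Given an LPN sample $(c,z)$, set the roots to $c$. Draw $(X,Y)=(a,b)$ with probability
$$\tfrac14\big(1+\tfrac12z(a+b)+\rho^2ab\big),$$
which is nonnegative. Then draw the mediators uniformly with parity $Y$, and compute the $G_i$.

Suppose $z$ is a noisy copy of a parity $\sigma$ of $c$. Given $c$, the pair has law $(1+\rho\sigma a)(1+\rho\sigma b)/4$. This is the model $\mathsf A_s$ modified to have independent noises of bias $\rho$ at $X$ and at $M_1$. Its effect is $1/2$ whenever the secret is nonzero.

Suppose instead that $z$ is uniform. Then the pair has law $(1+\rho^2ab)/4$. This is the model $\mathsf B$ with noise of bias $\rho^2$, whose effect is $1/2+\theta^2/8$.

Both models have overlap at least $1/4$. An estimate with error at most $\theta^2/20$ distinguishes the two cases. ∎
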